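# Characterizing Deterministic Batch Optimization of Convex Graphical Models via Pathwidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch motion planners evaluate all local costs simultaneously, at a few probe points each, and then update every variable. We determine on which graphical models this can reach high accuracy in few rounds. We consider convex Lipschitz pairwise costs in fixed dimension $d$, and deterministic planners with a per-factor probe budget and unrestricted computation. In this setting, a minor-closed class of graphs admits polylogarithmically many rounds and probes, for every $d$, if and only if its pathwidth is bounded. For $n$ variables and pathwidth $p$, a gradient-free barycentric update reaches accuracy $\epsilon$ in $O(\log(nd/\epsilon))$ rounds with $(\log n)^{O(pd^2)}$ probes per factor and round. On trees, already for $d=30$ and $\epsilon=1/n$, the number of rounds or of probes must be $2^{\Omega((\log n)^{1/3})}$. For fixed $d\ge30$, accuracy $1/n$ and at most $\log^2 n$ rounds, the optimal number of probes is $(\log n)^{\Theta(p)}$ for every large fixed $p$. The lower bounds do not cover randomized planners.

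## 1 Introduction

Parallel hardware makes it cheap to evaluate many local costs at once. Motion Planning via Optimal Transport (MPOT), due to Le, Chalvatzaki, Biess and Peters [1], is built on this fact. Its Sinkhorn Step probes a polytope around every waypoint, solves one transport problem, and moves each waypoint to a barycenter. The analysis in [1] treats sums of independent costs. A trajectory prior couples neighboring waypoints [2], and the authors of [1] name graphical-model objectives as an essential open direction.

We study that direction for the probing scheme as a whole, allowing any choice of probes and any update. *Which coupling graphs can be optimized in few rounds, with few probes per local cost?* The question is already unclear for convex costs. For sparse graphs in fixed dimension, known high-accuracy methods use about $n$ sequential queries or about $\sqrt n$ interior-point iterations [3]. A natural guess is that treewidth decides the answer, since trees are the standard easy case of inference. For deterministic planners this guess is wrong, and the deciding parameter is pathwidth.

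Our **contribution** has two parts.

*(i)* We construct trees, with variables of constant dimension, on which no deterministic planner keeps both rounds and probes polylogarithmic. The construction also shows that fast deterministic planning of a single trajectory needs $(\log T)^{\Omega(d)}$ probes per waypoint, for large fixed $d$ and growing horizon $T$. Thus no polytope of fixed size suffices, even a hypercube.

*(ii)* We give the Barycentric Step, a zero-order rule that halves a bound on the optimality gap in each round. On graphs of bounded pathwidth it needs only polylogarithmically many probes.

Together these classify all minor-closed classes. Proofs are in Appendix A, and related works are discussed in Appendix B.

## 2 Preliminaries

**Notation.** Logarithms are to base two and $\|\cdot\|$ is the Euclidean norm. A graph $G=(V,E)$ has $n\ge4$ vertices and $T$ edges. We write $C=[-1,1]^{2d}$. A *rectangle* in a product set $\mathcal X\times\mathcal Y$ is a subset of the form $\mathcal X'\times\mathcal Y'$.

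**Pathwidth.** A path decomposition is a sequence of vertex sets, called bags, such that each edge lies in some bag and each vertex lies in a nonempty consecutive run of bags. The pathwidth $p$ is the smallest possible maximum bag size, minus one. Sorting the edges by the first bag that contains them gives an order $e_1,\dots,e_T$ such that

$$\text{for each } t,\text{ at most } p+1 \text{ vertices touch both } \{e_1,\dots,e_t\} \text{ and } \{e_t,\dots,e_T\}. \tag{1}$$

We use the theorem of Robertson and Seymour [4] that a minor-closed class has unbounded pathwidth if and only if it contains every forest.

**Inner linearization.** Suppose a convex function $f$ has been evaluated at points $z_j\in C$ that include the corners of $C$. Its *inner model* [5, 6] is

$$U(z)=\min\Big\{\sum_j w_jf(z_j):\ w\ge0,\ \sum_jw_j=1,\ \sum_jw_jz_j=z\Big\}.$$

It is convex and polyhedral, lies above $f$ on $C$, and equals $f$ at the probes. Its conjugate is $U^*(y)=\max_{z\in C}\,\langle y,z\rangle-U(z)$.

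## 3 Barycentric Step

### 3.1 Problem formulation

Each vertex carries a variable $x_v\in[-1,1]^d$. Let $x[t]\in C$ be the pair of variables on $e_t$. We consider

$$F_*=\min_x F(x),\qquad F(x)=\sum_{t=1}^T f_t(x[t]). \tag{2}$$

Trajectory optimization is the case where $G$ is a path.

**Assumption 1.** Every factor $f_t:\mathbb R^{2d}\to\mathbb R$ is convex and 1-Lipschitz.

**Definition 1 (Planner).** A *$(Q,R)$-planner* is a deterministic algorithm that knows $G$, $d$ and $\epsilon\in(0,1/2)$. In each of at most $R$ rounds, it chooses at most $Q$ probe points for every factor and receives their values. It then returns a feasible $x$ with $F(x)\le F_*+\epsilon$, for every instance satisfying Assumption 1. Computation between rounds is unrestricted.

A class of graphs is *batchable* if, for every $d$, there is a constant $c$ such that every graph in the class has a planner with $Q,R\le\log^c(n/\epsilon)$ for all $\epsilon$.

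**Theorem 1 (Main result).** *A minor-closed class of graphs is batchable if and only if it has bounded pathwidth.*

### 3.2 Barycentric Step formulation

Order the edges as in (1). Let $U_t$ be the current inner model of $f_t$, and set $U(x)=\sum_tU_t(x[t])$ and $U_*=\min U$. Minimizing $U$ is a linear program over barycentric weights. Its constraints say that neighboring barycenters agree.

**Local gaps.** A price vector $y=(y[t])_t$ is *balanced* if $\sum_t\langle y[t],x[t]\rangle=0$ for all $x$. For balanced $y$, put

$$D(y)=-\sum_tU_t^*(y[t]),\qquad \Gamma_t(x,y)=U_t(x[t])+U_t^*(y[t])-\langle y[t],x[t]\rangle\ge0 .$$

Then $\sum_t\Gamma_t(x,y)=U(x)-D(y)$, and $\max D=U_*$ by linear programming duality. For $\Delta>0$, let

$$\mathcal X=\{x:U(x)\le U_*+\Delta\},\qquad \mathcal Y=\{y\text{ balanced}:D(y)\ge U_*-\Delta\}.$$

Pathwidth enters only through the following structure.

**Definition 2 (Ladder).** Nonnegative functions $\Gamma_1,\dots,\Gamma_T$ on a product set form a *ladder of rank $r$ and size $W$* if

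$$\Gamma_t(x,y)=b_t(x,y)-b_{t-1}(x,y)+g_t(x)+h_t(y).$$

Here each matrix $b_t$ has rank at most $r$ and entries bounded by $W$ in absolute value. The functions $g_t,h_t$ are nonnegative, with $\sum_tg_t(x)\le W$ and $\sum_th_t(y)\le W$.

The local gaps on $\mathcal X\times\mathcal Y$ form a ladder of rank $(p+1)d$ and size $2\Delta$ (Lemma 1).

**Proposition 1 (Covering).** *There is $\Lambda=(2+\log T)^{O(r+1)}$ with the following property. Every ladder of rank $r$ and size $W$ has lists $\mathcal L_1,\dots,\mathcal L_T$, of at most $\Lambda$ rectangles each, such that for every $(x,y)$,*

$$\sum_{t=1}^T\ \min_{\mathcal R\in\mathcal L_t:\ (x,y)\in\mathcal R}\ \sup_{\mathcal R}\Gamma_t\ \le\ \Lambda W .$$

Take $r=(p+1)d$, and set $\sigma=1/(8\Lambda)$ and $\eta=\sigma/(5+\sigma)$.

**Definition 3 (Barycentric Step).** Given $U$ and $\Delta$, take the lists of Proposition 1. For every $t$ and every pair of nonempty rectangles $\mathcal X'\times\mathcal Y'$ and $\mathcal X''\times\mathcal Y''$ in $\mathcal L_t$, possibly equal, do the following.

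1. Let $B$ be the closed convex hull of $\{x[t]:x\in\mathcal X'\cup\mathcal X''\}$, and let $o$ be its centroid.
2. In the norm with unit ball $B-B$, choose a smallest $\frac{\eta}{2d+1}$-net of $o+2(B-B)$.
3. Probe $f_t$ at the net points that lie in $C$.

All these probes form one round.

> **Algorithm 1.** Probe every factor at the corners of $C$ and set $\Delta=2T\sqrt{2d}$. While $\Delta>\epsilon$, perform a Barycentric Step, update $U$, and halve $\Delta$. Return a minimizer of $U$.

**Theorem 2.** *On a graph of pathwidth $p\ge1$, Algorithm 1 is a planner with*

$$R=1+\lceil\log(2T\sqrt{2d}/\epsilon)\rceil,\qquad Q=(\log n)^{O(pd^2)} .$$

The probe budget does not depend on $\epsilon$. No smoothness or strong convexity is needed.

## 4 Lower Bounds via Filter Trees

### 4.1 Trading rounds for probes

The bounds in this section hold even if a probe reveals the germ of the factor at the probe point, and hence all its subgradients there.

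**Theorem 3.** *There is an absolute constant $C_0$ with the following property. Let $K,k\ge2$ and $s,L\ge1$ be integers with*

$$\log n\ge C_0\,kKLs^2\log K .$$

*Then there is an $n$-vertex tree, of maximum degree three and pathwidth at most $3sL$, on which every $(Q,R)$-planner for $d\ge30$ and $\epsilon=1/n$ satisfies*

$$R>k^L\qquad\text{or}\qquad 2(L+1)QR\ge K^s .$$

**Corollary 1 (Trees).** *If every $n$-vertex tree has a $(Q,R)$-planner for $d=30$ and $\epsilon=1/n$, then*

$$\log(2R)\,\log^2(2QR)=\Omega(\log n).$$

*In particular, $\max\{Q,R\}\ge2^{\Omega((\log n)^{1/3})}$.*

**Corollary 2 (Pathwidth).** *Fix integers $a\ge1$, $p\ge9a$ and $d\ge30$, and let $\epsilon=1/n$. For all large $n$, some $n$-vertex tree of pathwidth at most $p$ forces every planner with $R\le\log^an$ to have*

$$Q\ge(\log n)^{p/(27a)-a-1}.$$

For $a=2$ the exponent is $p/54-3$. Hence the linear dependence on $p$ in the exponent of Theorem 2 is optimal.

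**Corollary 3 (Trajectories).** *There are constants $c>0$ and $d_0$ with the following property. For fixed $d\ge d_0$ and all large $T$, every planner for the path with $T$ edges, with $\epsilon=1/T$ and $R\le\log^2T$, has $Q\ge(\log T)^{cd}$.*

### 4.2 Construction

The instance hides a sequence of keys, and each key is needed to find the next. In fixed dimension, every such step multiplies the error of an approximate solution by a large factor. A plain sequence therefore becomes too ill-conditioned after logarithmically many steps.

We undo this growth with a *filter*. It spreads a key over many branches so that wrong keys are rare on the branches that matter. A branch can serve any key, so its position does not reveal which key it carries.

**Keys and lanes.** Set

$$N=K^s,\qquad A=5N^2,\qquad M=4N^3A^k,\qquad B=4sL\,M^K .$$

A *key* is an integer $u\in\{0,\dots,N-1\}$. Its base-$K$ digits are $u_1,\dots,u_s$, most significant first, and its prefixes are $u_{\le i}=\lfloor u/K^{s-i}\rfloor$.

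Let $[u]$ be the polynomial $\theta\mapsto(\theta-u)^2$, and let $\mathcal K$ be the cone generated by these polynomials. A *lane* is a variable with values in $\mathcal K$, so it takes three real coordinates. Its *mass* $m(X)$ is its leading coefficient. We write $X\preceq Y$ if $Y-X\in\mathcal K$. For every key $v$,

$$0\le X(v)\le N^2m(X). \tag{3}$$

We say that $X$ *points at* $u$ if $X(u)<m(X)/4$. A lane points at no more than one key, because $X(\theta)\ge m(X)(\theta-\bar\theta)^2$ for some real $\bar\theta$.

**Blocks.** A *block* has an input lane $X$ and an output lane $Y$, with $m(Y)\le m(X)$. A block of height $0$ has nothing else.

A block of height $\ell\ge1$ also has a filter, which is a complete $B$-ary tree of depth $2s$. Its nodes at depth $2i-1$ are the *rows* of stage $i$, and those at depth $2i$ are the *cells* of stage $i$. Each non-root node $a$ has a lane $D_a$. Each cell $c$ has a lane $H_c$, which at the root is a multiple of $[0]$. The following rules are known to the planner.

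- **(R1)** For each non-leaf node, the lanes of its children satisfy $\sum_aD_a\preceq X$.
- **(R2)** Let $c$ be a cell of stage $i\ge1$, with parent $a$ and grandparent $c'$. There are weights $z_w\ge0$, indexed by keys, such that
$$\sum_wz_wM^{-w_i}[w]\preceq D_a,\qquad \sum_wz_wM^{w_i-K}[w]\preceq D_c,$$
$$\sum_wz_w[w_{\le i-1}]\preceq H_{c'},\qquad \sum_wz_w[w_{\le i}]=H_c .$$
- **(R3)** Each leaf $c$ holds $k$ blocks of height $\ell-1$ in series, each output being the next input. The first input is $H_c$, and the last output is called $Y_c$. These satisfy $M^{-Ks}\sum_cY_c\preceq Y$.

**Hidden inequalities.** A *route* for $u$ starts at the root of the filter. At stage $i$ it selects $M^{u_i}$ rows under each selected cell, and $M^{K-u_i}$ cells under each selected row. It therefore has $M^{Ks}$ leaves.

A block of height $0$ is *armed for $(u,v)$* by installing

$$Y(v)\le4N^2X(u). \tag{4}$$

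A higher block is armed for $(u,v)$ by choosing a route for $u$ and doing two things at each leaf $c$ of the route. First, we install

$$m(Y_c)\ge m(X)-4X(u). \tag{5}$$

Second, we arm its $k$ blocks for $(u,u^1),(u^1,u^2),\dots,(u^{k-1},v)$. The intermediate keys may depend on $c$. Nothing is installed off the route.

By (3) and the mass condition, both (4) and (5) hold automatically unless $X$ points at $u$. This is what hides them.

**Limitations.** Theorem 3 uses an adversary that chooses routes after seeing the probes. It says nothing about randomized planners, including MPOT with its random rotations. It also needs the budget to be per factor rather than pooled. Theorem 2 needs convexity and counts only probes and rounds, and we do not claim that its lists can be computed efficiently.

## 5 Conclusions and Broader Impacts

For deterministic planners and convex costs, bounded pathwidth is exactly what makes a minor-closed class batchable. A single trajectory has this property, as does a fixed number of trajectories coupled at equal times. Plans with unrestricted branching do not, although their graphs have no cycles. Two questions remain open: whether randomization makes trees batchable, and what the exact deterministic complexity of trees is. The results are worst-case statements and do not predict performance on typical robot tasks.

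## A Theoretical Analysis & Proofs

### A.1 Proof of Proposition 1

Scale so that $W=1$. Put $\kappa=\lceil\log T\rceil$, $\lambda=2\kappa+2$ and $\rho=2\lambda$. Every interval of steps is a disjoint union of at most $\lambda$ dyadic intervals. The *nodes* of the interval $\{i+1,\dots,j\}$ are $i,\dots,j$. Write $g_I=\sum_{t\in I}g_t$, and likewise $h_I$.

We bound the list size by $K_r$ and the sum by $\Lambda_r$, by induction on $r$, for all ladders with at most $T$ steps.

**Rank zero.** For $0\le j\le\kappa$, let $\mathcal S_{t,j}=\{g_t\le2^{-j}\}\times\{h_t\le2^{-j}\}$. Given $(x,y)$, choose the largest $j=j_t$ with $(x,y)\in\mathcal S_{t,j}$. Then $2^{-j_t}\le2g_t(x)+2h_t(y)+1/T$, so

$$\sum_t2^{1-j_t}\le10. \tag{6}$$

If $r=0$, then $b_t=0$, and we may take $K_0=\lambda$ and $\Lambda_0=10$.

**Nested rectangles.** Let $r\ge1$. For dyadic $I$, set $\mathcal V_0(I)=\mathcal X\times\mathcal Y$. For $1\le k\le\kappa$, define

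$$\mathcal U_k(I)=\mathcal V_{k-1}(I)\cap\big(\{g_I\le\rho^{-k}\}\times\{h_I\le\rho^{-k}\}\big).$$

Let $\mathcal V_k(J)$ be the union of those $\mathcal U_k(I)$, with $I\supseteq J$ dyadic, on which $|b_t|\le4\rho^{-k}$ at all nodes $t$ of $J$.

By induction on $k$, both families grow when their interval shrinks. The union defining $\mathcal V_k(J)$ is therefore a union of nested rectangles. It is a single rectangle, possibly empty, on which $|b_t|\le4\rho^{-k}$ at the nodes of $J$.

Put all rectangles $\mathcal V_k(\{t\})\cap\mathcal S_{t,j}$ into $\mathcal L_t$, and call them *terminal*. There are at most $\lambda^2$ of them, and on each

$$\Gamma_t\le8\rho^{-k}+2^{1-j}. \tag{7}$$

**Splitting an interval.** Fix a nonempty $\mathcal U=\mathcal U_k(I)$ and let $\delta=\rho^{-k}$. Along $I$, every entry of $b_t$ on $\mathcal U$ has absolute value at most $4\rho\delta$. Since $\Gamma_t\ge0$, its total decrease is at most $2\delta$. Its total variation is therefore at most $12\rho\delta$.

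Let $t^+$ be the first node of $I$ at which some entry on $\mathcal U$ exceeds $4\delta$. That entry stays at least $2\delta$ on the *suffix* of $I$ starting at node $t^+$. Similarly, let $t^-$ be the last node at which some entry is below $-4\delta$. That entry is at most $-2\delta$ on the *prefix* ending at node $t^-$.

Either part may be absent. The remaining steps consist of at most two transition steps and a *middle* interval, at whose nodes $|b_t|\le4\delta$ on $\mathcal U$.

**Lowering the rank.** On the prefix or the suffix, let $(x_0,y_0)$ be the entry just found. Put

$$\alpha_t(x)=b_t(x,y_0),\quad\beta_t(y)=b_t(x_0,y),\quad\pi_t=b_t(x_0,y_0),\quad b_t'=b_t-\alpha_t\beta_t/\pi_t .$$

The Schur complement $b_t'$ has rank at most $r-1$ on $\mathcal U$. Define

$$g_t'=g_t+2\rho|\alpha_t-\alpha_{t-1}|+4\rho^2|\pi_t-\pi_{t-1}|,\qquad h_t'=h_t+2\rho|\beta_t-\beta_{t-1}| .$$

We have $|\alpha|,|\beta|\le4\rho\delta$ and $|\pi|\ge2\delta$. Changing the three factors of $\alpha\beta/\pi$ one at a time gives

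$$0\le\Gamma_t\le\Gamma_t':=b_t'-b_{t-1}'+g_t'+h_t'\quad\text{on }\mathcal U .$$

By the variation bound, $\Gamma'$ is a ladder of rank $r-1$ and size $100\rho^3\delta$. Add its inductive lists to ours, for all $k$, all $I$ and both sides. A step lies in at most $\lambda$ dyadic intervals, so

$$K_r\le2\lambda^2K_{r-1}+\lambda^2 .$$

**Counting the cost.** Fix $(x,y)$. At scale $k$ we keep a family $\mathcal J_k$ of disjoint dyadic intervals $J$ with $(x,y)\in\mathcal V_k(J)$. These contain all steps not yet covered. Initially $|\mathcal J_0|\le\lambda$.

To pass from $k-1$ to $k$, bisect intervals until each piece $I$ is a single step or has $g_I(x)+h_I(y)\le\delta=\rho^{-k}$. At most $2/\delta$ intervals of each length are bisected. The number of pieces is thus $m_k\le|\mathcal J_{k-1}|+\lambda\rho^k$.

A single step that violates the bound is covered by a terminal rectangle of scale $k-1$. Every other piece has $(x,y)\in\mathcal U_k(I)$. Cover its prefix and suffix by the inductive lists, and its transition steps by terminal rectangles of scale $k-1$. Split its middle into at most $\lambda$ dyadic intervals $J$. Each has $\mathcal U_k(I)\subseteq\mathcal V_k(J)$, so we may put it into $\mathcal J_k$.

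Hence $|\mathcal J_k|\le\lambda m_k$. Since $\rho=2\lambda$, induction gives $m_k\le2\lambda\rho^k$. Apart from the last term in (7), each piece costs at most $(200\rho^3\Lambda_{r-1}+16\rho)\rho^{-k}$.

Cover the steps left in $\mathcal J_\kappa$ by terminal rectangles, at cost $8T\rho^{-\kappa}\le8$. The last terms in (7) sum to at most $10$ by (6). Therefore

$$\Lambda_r\le2\lambda^2(200\rho^3\Lambda_{r-1}+16\rho)+18 .$$

Both recurrences give $\lambda^{O(r+1)}$. ∎

### A.2 Proof of Theorem 2

**Lemma 1.** *The local gaps on $\mathcal X\times\mathcal Y$ form a ladder of rank $(p+1)d$ and size $2\Delta$.*

*Proof.* Let $(x^0,y^0)$ be optimal for $U$ and $D$, so that every $\Gamma_t(x^0,y^0)$ vanishes. Put $g_t(x)=\Gamma_t(x,y^0)$ and $h_t(y)=\Gamma_t(x^0,y)$. Each sums to at most $\Delta$. The identity in Definition 2 holds with

$$b_t(x,y)=-\sum_{\tau\le t}\big\langle y[\tau]-y^0[\tau],\ x[\tau]-x^0[\tau]\big\rangle .$$

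By balance, a vertex all of whose edges are among $e_1,\dots,e_t$ contributes zero. So (1) bounds the rank. Finally, $b_t=\sum_{\tau\le t}(\Gamma_\tau-g_\tau-h_\tau)$ lies in $[-2\Delta,2\Delta]$. ∎

Fix a minimizer $x^*$ of $F$. The model need not be accurate at $x^*$. Instead we maintain the following invariant:

$$x^*=2x'-x''\ \text{ for some feasible }x',x''\text{ with }U(x'),U(x'')\le F_*+\Delta. \tag{8}$$

**Lemma 2 (Key lemma).** *If (8) holds, then after a Barycentric Step it holds with $\Delta/2$.*

*Proof.* Since $F_*\le U_*$, both $x'$ and $x''$ lie in $\mathcal X$. Define the finite sets

$$\mathcal N_t=\{a\in C:\ (1-\eta)x^*[t]+\eta a\text{ is probed in this round}\}.$$

*Step 1: the probes meet every relevant hull.* Suppose a hull $B$ from Definition 3 contains $x'[t]$ and $x''[t]$. Then $(1-\eta)x^*[t]+\eta o$ lies in $o+2(B-B)$. Minkowski's centroid inclusion $o-B\subseteq2d\,(B-o)$ gives $B-B\subseteq(2d+1)(B-o)$.

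A nearest net point therefore has the form $(1-\eta)x^*[t]+\eta a$ with $a\in B$. It lies in $C$, so $\mathcal N_t$ meets $B$.

For balanced $y$, set

$$\mathcal E(y)=\sum_t\min_{a\in\mathcal N_t}\big(U_t(a)+U_t^*(y[t])-\langle y[t],a\rangle\big)\ge0 .$$

Given $y\in\mathcal Y$, take the best listed rectangles for $(x',y)$ and for $(x'',y)$. The bracket is convex in $a$. On the hull of these two rectangles, it is thus at most the sum of their two suprema. Proposition 1 and Lemma 1 give $\mathcal E(y)\le4\Lambda\Delta$. Hence $\sigma\mathcal E\le\Delta/2$ on $\mathcal Y$.

*Step 2: the local points can be joined.* Consider the linear program

$$\min\ \sum_t\Big((1-\sigma)U_t(z_t)+\sigma\sum_{a\in\mathcal N_t}w_{t,a}U_t(a)\Big)\quad\text{s.t.}\quad c[t]=(1-\sigma)z_t+\sigma\sum_aw_{t,a}a .$$

Its variables are a vector $c$, points $z_t\in C$, and probability vectors $w_t$. Its dual maximizes the concave function $\Phi=D+\sigma\mathcal E$ over balanced prices.

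On $\mathcal Y$ we have $\Phi\le U_*+\Delta/2$. If $y\notin\mathcal Y$, the segment from $y^0$ to $y$ contains a point $\tilde y$ with $D(\tilde y)=U_*-\Delta$. There $\Phi(\tilde y)<U_*\le\Phi(y^0)$, so concavity gives $\Phi(y)\le\Phi(\tilde y)$.

The dual is therefore feasible and bounded. By duality, the program has a solution of value at most $U_*+\Delta/2\le F_*+3\Delta/2$. By convexity, $U(c)$ obeys the same bound.

*Step 3: the new invariant.* Let $U^+\le U$ be the new model, and put $\hat x'=\frac56x^*+\frac16c$. By the choice of $\eta$,

$$\hat x'[t]=\frac{5+\sigma}6\sum_aw_{t,a}\big((1-\eta)x^*[t]+\eta a\big)+\frac{1-\sigma}6z_t .$$

At each probe in this sum, $U_t^+=f_t\le(1-\eta)f_t(x^*[t])+\eta U_t(a)$. Hence

$$U^+(\hat x')\le\tfrac56F_*+\tfrac16\big(F_*+\tfrac32\Delta\big)=F_*+\Delta/4 .$$

The point $\hat x''=\frac45\hat x'+\frac15c$ has $U^+(\hat x'')\le F_*+\Delta/2$, and $2\hat x'-\hat x''=x^*$. ∎

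*Proof of Theorem 2.* After the first round, $U_t\le f_t+2\sqrt{2d}$ on $C$. So (8) holds with $x'=x''=x^*$, and Lemma 2 preserves it. The output has $F\le U_*\le F_*+\epsilon$.

By the volume bound for nets, a step uses at most $\Lambda^2(1+4(2d+1)/\eta)^{2d}$ probes per factor. Since $1/\eta\le48\Lambda$ and $T\le n^2$, this is $(\log n)^{O(pd^2)}$. ∎

### A.3 Proof of Theorem 3

We now use the notation of Section 4.2. Suppose, for a contradiction, that $R\le k^L$ and $2(L+1)QR<N$.

Call an assignment of lanes in $\mathcal K$ *$\zeta$-feasible* if it satisfies the rules with two relaxations. The mass conditions and installed inequalities may fail by $\zeta$. Each relation $\preceq$ need only hold after adding a quadratic whose leading coefficient, and whose values at keys, are at most $\zeta$ in absolute value.

**Lemma 3 (Filtering).** *Let a block of height $\ell$ be armed for $(u,v)$. It has a $0$-feasible assignment with $X=[u]$ and $Y=[v]$. Every $\zeta$-feasible assignment satisfies*

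$$Y(v)\le A\,X(u)+M^{K+\ell+1}\zeta .$$

The point is that the factor $A$ does not grow with $\ell$.

*Proof.* For the first claim, use the unit weight on $u$ in (R2) along the route. Set $D_a=M^{-u_i}[u]$ on its rows. Set $D_c=M^{u_i-K}[u]$ and $H_c=[u_{\le i}]$ on its cells. Recurse in its leaves, and set everything off the route to zero. All rules and installed inequalities then hold.

For the second claim, height $0$ is (4). Let $\ell\ge1$ and $\xi=X(u)$.

*One digit.* Consider a route cell $c$ of stage $i$, with parent $a$. Evaluate the first two relations of (R2) at $u$, and multiply them by $M^{u_i}$ and $M^{K-u_i}$ respectively. A key with $w_i<u_i$ gets coefficient at least $M$ in the first. A key with $w_i>u_i$ gets coefficient at least $M$ in the second. Hence

$$M\sum_{w:\,w_i\ne u_i}z_w\le M^{u_i}D_a(u)+M^{K-u_i}D_c(u)+2M^K\zeta .$$

Average over the route cells of stage $i$. The multipliers equal the numbers of selected siblings, so by (R1) each of the first two terms averages to at most $\xi+\zeta$. The average weight of keys with a wrong $i$th digit is therefore at most $2\xi/M+4M^{K-1}\zeta$.

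*All digits.* Let $\bar H_i$ be the average of $H_c(u_{\le i})$ over the same cells, so $\bar H_0=0$. We have

$$(w_{\le i}-u_{\le i})^2\le2K^2(w_{\le i-1}-u_{\le i-1})^2+2K^2\,\mathbf 1[w_i\ne u_i].$$

With the last two relations of (R2), this gives

$$\bar H_i\le2K^2\big(\bar H_{i-1}+2\xi/M+M^K\zeta\big).$$

Since $\sum_{i=1}^s(2K^2)^i\le2N^3$ and $M=4N^3A^k$, we obtain

$$A^k\bar H_s\le\xi+\tfrac12M^{K+1}\zeta .$$

Apply the induction hypothesis $k$ times in each route leaf. Averaging over those leaves,

$$\operatorname{avg}Y_c(v)\le A^k\big(\bar H_s+M^{K+\ell}\zeta\big)\le\xi+\big(\tfrac12M^{K+1}+\tfrac1{32}M^{K+\ell+1}\big)\zeta .$$

*The output.* By (3), the linear functional $\psi(P)=N^2m(P)-P(v)$ is nonnegative on $\mathcal K$. So (R3) gives $\psi(Y)\ge\operatorname{avg}\psi(Y_c)-2N^2\zeta$. Using $m(Y)\le m(X)+\zeta$ and (5),

$$Y(v)=N^2m(Y)-\psi(Y)\le4N^2\xi+4N^2\zeta+\operatorname{avg}Y_c(v).$$

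The claim follows from $4N^2+1\le A$ and $4N^2\le M$. ∎

**The tree.** Take one block of height $L$, and require its input and output to have mass $1$. Turn every list of siblings (rows, cells, or blocks in series) into a path with one vertex per member. Hang whatever belongs to a member from its vertex. Give each block and each filter leaf one extra vertex at its top.

Form sums by running totals along the paths, and copy lanes along edges to the vertices that need them. Each rule and each hidden inequality is then checked at a single vertex.

A cell vertex holds the most lanes, namely ten. They are $X,H_{c'},D_a,D_c,H_c$, two running totals for (R1), and a subtotal and two running totals for (R3). Thus $d=30$ suffices, and any further coordinates are unused.

The degree is at most three. Hanging trees from a path raises their pathwidth by at most one, so the pathwidth is at most $(2s+1)L\le3sL$. The number $n_0$ of vertices satisfies

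$$M^{2KsL}\le n_0\le\big(O(kB^{2s})\big)^L .$$

Since $L<N$, we get $\log n_0=O(kKLs^2\log K)$. Choose $C_0$ so that $n\ge n_0^5$. Extend the top path upward with unconstrained vertices until there are $n$ vertices.

**The factors.** Divide all coordinates by $S=N^2M^{Ks}$, so that the assignment of Lemma 3 lies in the unit cube. Let $Z_a$ be the polyhedron of known rules at vertex $a$, including membership of its lanes in $\mathcal K$.

For $a$ with parent $b$, let $Z_{ab}\subseteq Z_a\times Z_b$ also require that shared lanes agree. The *default* factor on this edge is $\operatorname{dist}(\cdot,Z_{ab})$. Installing a hidden inequality $\phi\le0$ at $a$, with $\phi$ normalized to a unit linear form, changes the factor to

$$\max\{\operatorname{dist}(\cdot,Z_{ab}),\ \phi-\epsilon\}.$$

No vertex receives more than one such inequality. All factors are nonnegative, convex and 1-Lipschitz.

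At a vertex where (4) or (5) may be installed, say that a probe *tries* $u$ if the lane $X$ of its projection onto $Z_{ab}$ points at $u$. Each probe tries at most one key.

Suppose a probe does not try $u$, and $\phi$ is (4) or (5) with input key $u$. Then $\phi\le0$ at the projection, so $\phi\le\operatorname{dist}(\cdot,Z_{ab})$ at the probe. Installing $\phi$ therefore leaves the factor unchanged in a neighborhood of that probe.

**Open keys.** Given the probes announced so far, define the following.

- A block of height $0$ is *open to $u$* if no probe of its factor has tried $u$.
- A filter leaf is open to $u$ if no probe of its factor for (5) has tried $u$, and its first block is open to $u$.
- Any other filter node is open to $u$ if at least $M^K$ of its children are. A higher block is open to $u$ if the root of its filter is.

A higher block that is open to $u$ has a route for $u$ whose leaves are all open to $u$.

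**Lemma 4.** *At all times, every block is open to some key.*

*Proof.* A block of height $0$ is closed to at most $QR$ keys. A leaf is closed to at most $QR$ more keys than its first block.

If another filter node is closed to $u$, then more than a fraction $1-1/(4sL)$ of its children are. By double counting, its number of closed keys is at most $(1-1/(4sL))^{-1}$ times the maximum over its children.

This factor is applied at most $2sL$ times, and $(1-1/(4sL))^{2sL}\ge1/2$. So at most $2(L+1)QR<N$ keys are closed. ∎

**Lemma 5 (Delay).** *Suppose nothing is installed in a block of height $\ell$, and the block is open to $u$ after the probes of round $r$ are announced. The adversary can answer rounds $r,\dots,r+k^\ell-1$ so that afterwards, for every $v$, the block can be armed for $(u,v)$ consistently with all answers given.*

*Proof.* At height $0$, answer round $r$ with the default factor. No probe has tried $u$, so (4) can then be installed with any $v$.

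At height $\ell\ge1$, choose a route with open leaves and install (5) on them. This changes no earlier answer. In each of these leaves, run the strategy for height $\ell-1$ on the $k$ blocks in turn, starting with key $u$. Blocks that have not been started answer by default.

For $1\le j<k$, wait until the probes of round $r+jk^{\ell-1}$ are announced. By Lemma 4, choose a key $u^j$ to which block $j+1$ is open. Arm block $j$ with output key $u^j$, answer truthfully on it from then on, and start block $j+1$ with key $u^j$.

After $k^\ell$ rounds, the last block of every route leaf can still be armed with any output key $v$. ∎

*Proof of Theorem 3.* When the first probes are announced, choose a key $u$ to which the top block is open. Install $X(u)\le0$ at its top vertex before answering, and follow Lemma 5.

Let $x$ be the planner's output. Project each $x_a$ onto $Z_a$ and undo the scaling. Read each $H_c$ where it is defined, the top lanes at the top vertex, and every other lane from any one of its copies.

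The top output lane $Y$ has mass $1$. Choose a key $v$ at which it does not point, so that $Y(v)\ge1/4$, and finish arming for $(u,v)$. The resulting instance agrees with all answers. By Lemma 3, it has $F_*=0$.

Since the planner is correct, every factor is at most $\epsilon$ at $x$. Each projection thus moves $x_a$ by at most $\epsilon$. Before rescaling, adjacent copies then differ by at most $4\epsilon$, and each installed form is at most $3\epsilon$.

Each rule accumulates at most $2n_0$ copy errors, and the unnormalized hidden forms have norm at most $9N^4$. The assignment is therefore $\zeta$-feasible, with $X(u)\le\zeta$, for $\zeta=100\,n_0N^4S\epsilon$.

Each of $A$, $N^4$, $S$ and $M^{K+L+1}$ is at most $n_0$. Also $\epsilon\le n_0^{-5}$ and $n_0>800$. Lemma 3 gives

$$\tfrac14\le Y(v)\le(A+M^{K+L+1})\zeta\le200\,n_0^4\,\epsilon<\tfrac14,$$

a contradiction. ∎

### A.4 Proofs of the corollaries and Theorem 1

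*Proof of Corollary 1.* Take $K=k=2$, $L=\lceil\log 2R\rceil$ and $s=\lceil\log(4(L+1)QR)\rceil$. Both alternatives in Theorem 3 fail, so its size condition must fail. Hence $\log n<4C_0Ls^2$, and $s=O(\log 2QR)$. ∎

*Proof of Corollary 2.* Take $K=k=\lceil(\log n)^{1/3}\rceil$, $L=3a$ and $s=\lfloor p/(9a)\rfloor$. The size condition holds for large $n$, the pathwidth is at most $p$, and $R\le k^L$. Hence, for large $n$,

$$Q\ge\frac{K^s}{2(L+1)R}\ge(\log n)^{p/(27a)-a-1}.\qquad∎$$

*Proof of Corollary 3.* Let $p=\lfloor d/30\rfloor-1$ and $n=\lfloor T/(7(p+1))\rfloor$. Take the tree of Corollary 2 with $a=3$ and dimension $30$, and order its edges as in (1).

Let waypoint $t$ store a copy of each vertex whose first edge has index at most $t$ and whose last edge has index at least $t$. By (1), these fit into $p+1$ slots.

The $t$th path factor is $f_t$, applied to the copies in waypoint $t$, plus a penalty. The penalty is three times the sum of the distances between corresponding copies in waypoints $t-1$ and $t$.

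Since the degree is at most three, replacing all copies of a vertex by its first copy does not increase the cost. So the two problems have the same minimum, and approximate minimizers transfer. Each probe of a path factor needs one probe of one tree factor.

Divide by $7(p+1)$ to make the factors 1-Lipschitz, and pad with zero factors to length $T$. A path planner with accuracy $1/T$ and $R\le\log^2T$ now gives a tree planner with accuracy $1/n$ and $R\le\log^3n$. Corollary 2 yields $Q\ge(\log n)^{p/81-4}$. ∎

*Proof of Theorem 1.* A class of bounded pathwidth is batchable by Theorem 2. A minor-closed class of unbounded pathwidth contains all trees [4]. By Corollary 1, it is not batchable. ∎

## B Related Works

**Batch optimization in planning.** The pattern of local probes followed by a joint barycentric update comes from MPOT [1]. PolyStep [15] applies it to non-differentiable networks. Our step replaces the transport constraints by agreement of neighboring barycenters, as in Dantzig–Wolfe decomposition and inner linearization [5, 6]. Parallel scans give time logarithmic in the horizon for linear-quadratic control [12]. Dual dynamic programming handles general convex stage costs, using sequential sweeps over the horizon [13, 14].

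**Structured convex optimization.** The closest oracle result is that of Dong et al. [3]. They minimize a decomposable sum with a nearly linear number of subgradient queries, chosen sequentially, on any graph. For explicitly given linear programs, small treewidth permits nearly linear sequential time [10], and bounded treedepth permits fast parallel algorithms [11]. These results control computation, which ours do not. We know of no earlier separation of pathwidth from treewidth for convex optimization in the probing model.

**Lower bounds and techniques.** Resisting oracles go back to Nemirovski and Yudin [7]. Revealing one hidden object per round is the method of Nemirovski [8] and Bubeck et al. [9]. Those bounds use a single function of growing dimension, and the bound in [9] covers randomized algorithms. Here the dimension is fixed, and the difficulty comes from the graph. Sending scaled copies of a convex system down different branches follows disjunctive programming [16]. Covering low-rank nonnegative matrices by rectangles is familiar from extended formulations [17].
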